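# Trembles Make Optimal Portfolios Exponentially Smaller in Depth-Limited Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-limited solvers for imperfect-information games let the opponent finish the game with one of a few continuation strategies. However, existing guarantees require this portfolio to imitate everything the opponent can do. This paper determines how large the portfolio has to be. If the solver may return any Nash equilibrium, the answer is the size of the smallest $\epsilon$-dominating set. If both players tremble slightly above the depth limit, the answer is the *logarithm* of that size. This holds for every continuation problem, up to constant factors in $\epsilon$ and factors polynomial in $1/\epsilon$ and the logarithm of the number of hidden states. Up to the same factors, the answer is also the number of particles needed to evaluate a belief. Our construction takes polynomially many steps, tolerates an inverse-polynomial solver error, and has a size bound independent of the game above the depth limit.

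## 1 Introduction

Search in large imperfect-information games has to stop at a depth limit. With Multi-Valued States (MVS), the opponent then chooses, separately in each information set, from a small portfolio of strategies for the rest of the game (Brown, Sandholm, and Amos 2018). The method is sound if all pure strategies are offered. In practice, it is run with about ten.

Drabent, Kubíček, and Lisý (2025) began the theory of optimal portfolios, using normal-form games as a model of this setting. They showed that $\epsilon$-dominance suffices for low exploitability and that the required size varies greatly between games. Three questions remain for depth-limited solving itself. Is dominance necessary? Can a few strategies per information set suffice, however large the search tree is? Which property of the game decides this?

We answer these questions in four steps. Below, $W$ is the number of hidden states in an information set at the depth limit, and $D$ is the size of the smallest $\epsilon$-dominating set of continuation strategies.

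1. **We show that dominance is necessary without trembles.** The required portfolio size is $D$ (Theorem 4).
2. **We construct exponentially smaller portfolios with trembles.** In every depth-limited game, $O((1+\ln D)\ln W/\epsilon^2)$ strategies per information set suffice (Theorems 7 and 12).
3. **We prove a converse for every continuation problem.** The required size, $\ln D$, and the number of particles needed to evaluate a belief agree up to factors $\mathrm{poly}(\ln W,1/\epsilon)$ (Theorem 12).
4. **We relate the size to what the opponent learns later.** In a guessing game played through a noisy channel, its exponent is exactly the Shannon capacity (Theorem 14).

## 2 Related Work

Brown, Sandholm, and Amos (2018) introduced MVS, and Kovařík et al. (2023) interpret it as a value function that is optimal against a subset of strategies. The "bias approach" of the first paper and the method of Kubíček, Burch, and Lisý (2024) build a portfolio by perturbing one base strategy. Our portfolios have this form and come with a guarantee.

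The closest work is Drabent, Kubíček, and Lisý (2025). We extend their pessimistic exploitability to depth-limited games. Their guarantee uses the $\epsilon$-dominance of Cheng and Wellman (2007). We show when that guarantee is tight and when it is exponentially loose.

Kubíček, Lisý, and Sandholm (2026) demonstrate that equilibrium refinements improve subgame solving with gadget games. They do not study the portfolio size. Our trembles perturb the sequence form, as in Miltersen and Sørensen (2010).

Althöfer (1994) and Lipton and Young (1994) find near-optimal strategies with logarithmic support. Such a support preserves the game value, but it does not control the other player's restricted equilibria.

Our proofs borrow dilated entropy from Hoda et al. (2010), conditioning on a random prefix from correlation rounding (Raghavendra and Tan 2012), and soft covering from Han and Verdú (1993). Blocking the top eigenvectors of a potential is a technique from discrepancy theory (Levy, Ramadas, and Rothvoss 2017). Trading entropy for covariance appears in Eldan (2020). Our product of two logarithms parallels the vertex–facet inequality of Figiel, Lindenstrauss, and Milman (1977).

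## 3 Preliminaries

All games are finite, two-player, zero-sum, and have perfect recall. Player 1 maximizes a payoff in $[0,1]$. We write $\Delta_W$ for the distributions on $[W]$, $|\cdot|$ for the Euclidean norm of a vector, $H$ for entropy, and $C$ for absolute constants.

In a **continuation problem** $\Gamma$, play starts in a hidden state $h\in[W]$, where $W\ge2$, and only player 2 makes decisions. As in MVS, player 1 follows a fixed blueprint, which we treat as part of chance.

Player 2 has decision points $I$ with action sets $A_I$, and $n$ sequences including the empty one. The sequence-form strategies form a polytope $Q\subseteq[0,1]^n$, which consists of all nonnegative points of its affine hull. For $q\in Q$, we write $q(I)$ for the weight of the sequence leading to $I$, and $q_I$ for the action distribution at $I$. The payoff vector $u_q\in[0,1]^W$ has entries $u_q(h)=\langle U_h,q\rangle$, where $U_h\in[0,1]^n$. The value of a **range** $r\in\mathbb R_+^W$ is
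$$V(r)=\min_{q\in Q}\langle r,u_q\rangle .$$
This function is concave. On $\Delta_W$ it is 1-Lipschitz in the total variation distance $\mathrm{TV}$.

A set $R\subseteq Q$ is **$\epsilon$-dominating** if $\min_{q\in R}\langle r,u_q\rangle\le V(r)+\epsilon$ for all $r\in\Delta_W$. By the minimax theorem, this says that every strategy is weakly $\epsilon$-dominated by a mixture of $R$. The least size of such a set is $D(\epsilon)$.

A **depth-limited game** $G$ consists of a game tree, called the **trunk**, and continuation problems attached to it. Histories at the depth limit are grouped into information sets $J$ of player 2, called **leaves**. Each leaf carries a problem $\Gamma_J$, and each of its histories is labelled by a state of $\Gamma_J$. The total number of nodes, including the continuation problems, is $|G|$.

Let $X,Y$ be the sequence-form polytopes of the trunk, whose chance moves all have positive probability. Let $y_J$ be the weight of player 2's sequence leading to $J$. The range $r_J(x)$ gives the probability of each state of $J$ when player 2 plays towards $J$. It is linear in $x$ with nonnegative coefficients. Its total mass $m_J(x)$ satisfies
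$$m_J(x)\le1,\qquad \sum_Jy_Jm_J(x)\le1 .$$
Against a best response, $x$ earns
$$F(x)=\min_{y\in Y}\Big[b(x,y)+\sum_Jy_JV_J(r_J(x))\Big],\tag{1}$$
where the bilinear term $b$ accounts for plays that end inside the trunk. If the blueprint is part of an equilibrium, then $\max F$ is the value of the original game.

We use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$. We also use McDiarmid's inequality: if each of $N$ independent variables can change a function by at most $1/N$, the function exceeds its mean by $\epsilon$ with probability at most $e^{-2\epsilon^2N}$.

## 4 Portfolios

**Definition 1.** A *portfolio* $P$ of size $k$ assigns to each leaf $J$ a nonempty set $P_J$ of at most $k$ vectors $u_q+s\mathbf 1$, where $q\in Q_J$ and $s\in[0,1]$.

The constant $s$ is a *handicap* that player 2 pays for choosing $q$. Brown, Sandholm, and Amos (2018, Section 4) weaken continuation strategies in the same way. Our construction needs only handicaps below $\epsilon$, and our lower bounds allow them.

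### 4.1 Strategy Optimization

Player 1 maximizes the function $F_P$ obtained from (1) by replacing $V_J(r)$ with $V_J^P(r)=\min_{p\in P_J}\langle r,p\rangle$. The resulting strategy is evaluated by $F$.

A **tremble** consists of $\xi\in(0,1)$ and fully mixed strategies $\bar x,\bar y$. It restricts the players to
$$X^\xi=(1-\xi)X+\xi\bar x,\qquad Y^\xi=(1-\xi)Y+\xi\bar y .$$
Let $\mu$ be the smallest entry of $\xi\bar x$ and $\xi\bar y$. We define $F^\xi$ and $F_P^\xi$ by minimizing over $Y^\xi$ instead of $Y$.

**Definition 2.** The *pessimistic exploitability* $ex(P)$ is the largest value of $\max F-F(x)$ over all maximizers $x$ of $F_P$. The *trembling exploitability* $ex^{\xi,\delta}(P)$ is the largest value of $\max F-F(x)$ over all $x\in X^\xi$ with $F_P^\xi(x)\ge\max_{X^\xi}F_P^\xi-\delta$.

Both quantities break ties adversarially, and both measure the loss in the game without trembles.

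**Definition 3.** Fix $\Gamma$ and $\epsilon\in(0,1)$, and consider all depth-limited games in which every leaf carries $\Gamma$.

- $K_{NE}(\epsilon)$ is the least $k$ such that each of these games has a portfolio of size $k$ with $ex(P)\le\epsilon$.
- $K_{TR}(\epsilon)$ is the least $k$ such that each of these games has, for each tremble with $\xi\le\epsilon/4$, a portfolio of size $k$ with $ex^{\xi,0}(P)\le\epsilon$.

## 5 The Hardness of Solving without Trembles

A portfolio may be tailored to its trunk, so one could hope to do much better than dominance. One decision of the opponent above the depth limit rules this out.

**Theorem 4.** *For every continuation problem, $D(2\epsilon)\le K_{NE}(\epsilon)\le D(\epsilon)$.*

*Proof.* An $\epsilon$-dominating set gives $F\le F_P\le F+\epsilon$. This yields the upper bound, as in Drabent, Kubíček, and Lisý (2025).

For the lower bound, we use a trunk resembling the re-solving gadget of Burch, Johanson, and Bowling (2014). Player 1 secretly picks a state $h$ and a bit $t$. Player 2 either exits with payoff $1/2$ or enters. After entering, a fair coin either ends the game with payoff $1-t$ or starts $\Gamma$ in state $h$. If $h$ has law $r$ and $t$ has mean $\bar t$, then
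$$F=\tfrac12+\tfrac12\min\{0,V(r)-\bar t\},$$
and the same formula holds for $F_P$ with $V^P$. Both functions have maximum $1/2$.

For every $r$, the choice $\bar t=\min\{1,V^P(r)\}$ maximizes $F_P$. Hence $ex(P)\le\epsilon$ implies $\min\{1,V^P(r)\}\le V(r)+2\epsilon$ for all $r$. Removing the handicaps leaves a $2\epsilon$-dominating set. ∎

Dominance can be expensive even if the opponent makes only one binary decision.

**Observation 5.** *Let the state be $h\in\{0,1\}^t$. Chance reveals a uniform index $i$, player 2 guesses $h_i$, and the payoff is 1 for a wrong guess and 0 otherwise. Then $K_{NE}(1/8)\ge e^{t/8}$.*

Indeed, each point mass has value 0. By McDiarmid's inequality, any one strategy has payoff at most $1/4$ in at most an $e^{-t/8}$ fraction of the states.

## 6 Towards Small Portfolios

In the trunk above, player 1 has no reason to prefer one way of deterring entry to another. Trembles give every leaf positive weight, so that a portfolio can steer this choice.

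### 6.1 Constructing Portfolios with Quality Guarantees

**Definition 6.** Let $w_I$ be the maximum, over states $h$, of the probability of reaching $I$ from $h$ when player 2 plays towards $I$. The *leakage* of $\Gamma$ is
$$L=1+\max_{q\in Q}\sum_Iq(I)\,w_I\ln|A_I| .$$

A single choice among $D$ actions has $L=1+\ln D$. Signals that are independent of the state are averaged in this sum, while signals that reveal the state are added up.

**Theorem 7.** *For every depth-limited game, every tremble, and every $\epsilon\in(0,1)$, there are a portfolio $P$ and a tolerance $\delta\ge(\epsilon\mu/|G|)^C$ such that*
$$|P_J|\le \frac{C\,L_J\ln W_J}{\epsilon^2}\ \text{ for every leaf } J,\qquad ex^{\xi,\delta}(P)\le\epsilon+2\xi .$$
*The portfolio is found by solving $\mathrm{poly}(|G|,1/\epsilon,1/\mu)$ linear programs, strongly convex minimizations, and symmetric eigenproblems, each of polynomial size.*

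The main tool concerns one leaf. Fix a base strategy $q^0\in Q$ and let $T=\mathrm{span}(Q-Q)$. Let $a_h$ be the orthogonal projection of $-U_h$ onto $T$, and let $Z=\mathrm{conv}\{a_1,\dots,a_W\}$. Define
$$\mathrm{reg}(\zeta)=\max_{q\in Q}\langle q-q^0,\zeta\rangle .$$
For $r\in\Delta_W$ and $\zeta=\sum_hr_ha_h$, this is the regret $\langle r,u_{q^0}\rangle-V(r)\in[0,1]$ of the base strategy. Regret is convex, but a small change makes it strictly concave in all but a few directions.

**Proposition 8.** *Let $\alpha\in(0,1)$. There are $M\le\mathrm{poly}(n,W,1/\alpha)$ and an $M$-Lipschitz function $\ell$ on $Z$, with $\mathrm{reg}-3\alpha\le\ell\le\mathrm{reg}-\alpha$, such that the following holds. For every $\zeta\in Z$ there are vectors $e_0,\dots,e_d\in T$ of norm at most $M$, where $1\le d\le8L\ln W/\alpha^2$, satisfying*
$$\ell(\zeta+\omega)\le\ell(\zeta)+\langle e_0,\omega\rangle+\max_{1\le i\le d}|\langle e_i,\omega\rangle|-\frac{|\omega|^2}{M}\tag{2}$$
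*whenever $\zeta+\omega\in Z$ and $|\omega|\le1/M$.*

**Proof sketch of Theorem 7:** We fix an equilibrium continuation at each leaf and charge player 1 a small penalty derived from $\ell$. Every strategy with a high penalized value has low exploitability.

Without its last term, the right side of (2) is a maximum of $2d$ affine functions. It can therefore be implemented by $O(d)$ perturbations of the base strategy. Suppose the resulting restricted game has a near-optimal strategy that changes $\zeta$ noticeably at some leaf. Because that leaf has positive weight, the last term of (2) shows that a short step towards this strategy raises the penalized value. This can happen only polynomially many times.

The complete proofs are in Appendices A and B.

### 6.2 The Optimal Portfolio Size

We prove the converse through a statistical quantity. Let $\hat r_N$ be the empirical distribution of $N$ independent samples from $r$. By concavity, $\mathbb EV(\hat r_N)\le V(r)$: the opponent gains from knowing the sample.

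**Definition 9.** The *particle number* $N(\epsilon)$ is the least $N\ge1$ such that $\mathbb EV(\hat r_N)\ge V(r)-\epsilon$ for all $r\in\Delta_W$.

**Proposition 10.** $N(4\epsilon)\le C\,K_{TR}(\epsilon)\ln W/\epsilon^3$.

**Proposition 11.** $\ln D(2\epsilon)\le\lceil\ln W/(2\epsilon^2)\rceil\,N(\epsilon)\ln W$.

Both are proved in Appendix C. They lead to our main result.

**Theorem 12.** *For every continuation problem and every $\epsilon\in(0,1)$,*
$$\frac{\epsilon^5}{C\ln^3W}\,\ln D(8\epsilon)\ \le\ K_{TR}(\epsilon)\ \le\ \frac{C\ln W}{\epsilon^2}\,\big(1+\ln D(\epsilon/4)\big),$$
$$\frac{\epsilon^3}{C\ln W}\,N(4\epsilon)\ \le\ K_{TR}(\epsilon)\ \le\ \frac{C\ln^3W}{\epsilon^4}\,N(\epsilon/8).$$

*Proof.* Replace $\Gamma$ at each leaf by a single choice from a smallest $(\epsilon/4)$-dominating set. This raises $F$ by at most $\epsilon/4$ and gives $L=1+\ln D(\epsilon/4)$. A portfolio for the new game is also a portfolio for the original one. Theorem 7 with accuracy $\epsilon/4$ gives exploitability at most $\epsilon/4+\epsilon/4+2\xi\le\epsilon$. This proves the first upper bound. The other three bounds follow by substituting Propositions 10 and 11. ∎

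Together with Theorem 4, this says that $K_{TR}$ is the logarithm of $K_{NE}$, up to the stated factors.

### 6.3 Limits of the Construction

Theorem 7 needs an accurate solver and knowledge of the trunk. Both are necessary.

**Observation 13.** *(i) Every portfolio satisfies $ex^{\xi,4\xi}(P)\ge ex(P)-\xi$. (ii) If $\xi\le1/2$ and the same $k$ vectors give $ex^{\xi,0}\le\epsilon$ in every trunk, then $k\ge D(2\epsilon)$.*

*Proof.* (i) Let $x$ maximize $F_P$, and put $x'=(1-\xi)x+\xi\bar x$. Restricted payoffs lie in $[0,2]$, so
$$F_P^\xi(x')\ge\max F_P-2\xi\ge\max_{X^\xi}F_P^\xi-4\xi .$$
Also $F(x')\le F(x)+\xi$.

(ii) Let player 1 choose between starting $\Gamma$ with range $r$ and a sure payoff $c$, where $V(r)<c<\min\{1,V^P(r)\}$. The solver takes the first option with probability at least $1/2$, so $c\le V(r)+2\epsilon$. Conclude as in Theorem 4. ∎

## 7 Game Structure

The problem in Observation 5 has $L=1+\ln2$. Trembles thus reduce its portfolio size from $e^{\Omega(t)}$ to $O(t)$.

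More generally, suppose chance gradually reveals an outcome that is independent of the state, such as board cards without card removal. Suppose that at most $B$ decision points, each with at most $A$ actions, are compatible with any one outcome. Then $\sum_Iw_I\le B$, so $L\le1+B\ln A$. Theorem 7 then depends on the betting tree, only logarithmically on the number of hidden states, and not at all on the number of boards.

Signals that reveal the state behave differently. Fix a discrete memoryless channel with capacity $c>0$ nats. In the problem $\Gamma_t$, the state consists of an input word of length $t$ and a bit. Player 2 sees the word through the channel and then guesses the bit. The payoff is 1 for a wrong guess and 0 otherwise.

**Theorem 14.** *For fixed $\epsilon\in(0,1/128]$ and $t\to\infty$, the problem $\Gamma_t$ has*
$$K_{TR}(\epsilon)=e^{(c+o(1))t},\qquad K_{NE}(\epsilon)=\exp\big(e^{(c+o(1))t}\big).$$

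The proof is in Appendix D. For a noiseless channel, $K_{TR}=W^{1-o(1)}$, so the quantities in Theorem 12 can be far larger than the logarithmic factors separating them.

## 8 Conclusions

We characterized the portfolio size needed for depth-limited solving. It is the size of an $\epsilon$-dominating set when the solver may return any equilibrium, and essentially the logarithm of that size when the players tremble. Small portfolios exist precisely when an opponent gains little from knowing a small sample of the hidden states.

The construction is offline, since it begins by solving the game with player 1's blueprint fixed. Future work includes constructing the portfolios from samples, removing the handicaps, and finding the correct powers of $\ln W$ and $\epsilon$ in Theorem 12.

## A Proof of Proposition 8

Put $\tau=\alpha/L$ and $\eta=\alpha/\ln W$. Note that $|a_h|\le\sqrt n$ and $L\le n+1$. All operators below act on $T$.

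**Step 1: smoothing the regret.** Let $t_I=\tau(w_I+1/n)$. For sequences $j$ and decision points $I$, define from the bottom of the tree
$$\chi_j=\zeta_j+\sum_{I\text{ directly after }j}f_I,\qquad f_I=t_I\ln\sum_{a\in A_I}e^{\chi_{Ia}/t_I}.$$
Set $f(\zeta)=\chi_\emptyset-\langle q^0,\zeta\rangle$. Let $\hat q$ be the strategy with $\hat q_I(a)=e^{(\chi_{Ia}-f_I)/t_I}$.

For any $q\in Q$, the sum $\sum_{I,a}q(I)q_I(a)(\chi_{Ia}-f_I)$ telescopes to $\langle q,\zeta\rangle-\chi_\emptyset$. Therefore
$$\langle q-q^0,\zeta\rangle+\sum_Iq(I)t_IH(q_I)=f(\zeta)-\sum_Iq(I)t_I\,\mathrm{KL}(q_I\|\hat q_I).\tag{3}$$
Thus $f$ is the maximum of the left side over $q$. It is smooth and convex, and its gradient $\hat q-q^0$ has norm at most $\sqrt n$. Since $\sum_I\ln|A_I|\le n$,
$$\mathrm{reg}\le f\le\mathrm{reg}+\tau L=\mathrm{reg}+\alpha .$$

Fix a state $h$. By the chain rule and the definition of $w_I$, the last sum in (3) is at least $\tau$ times the KL divergence between the plays of $q$ and $\hat q$ from $h$. By Pinsker's inequality, it is at least $2\tau\langle q-\hat q,a_h\rangle^2$. Maximizing over $q$ gives, for all real $s$,
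$$f(\zeta+sa_h)\le f(\zeta)+s\langle\nabla f(\zeta),a_h\rangle+\frac{s^2}{8\tau}.$$
Hence the Hessian $\Lambda=\nabla^2f(\zeta)$ satisfies
$$\langle a_h,\Lambda a_h\rangle\le\frac1{4\tau}\quad\text{for all }h.\tag{4}$$

We also need crude bounds in arbitrary directions. Differentiate along a unit vector. With moments taken over $a\sim\hat q_I$ and $\chi=\chi_{Ia}$,
$$f_I'=\mathbb E\chi',\qquad f_I''=\mathbb E\chi''+\frac{\mathrm{Var}\,\chi'}{t_I},$$
$$f_I'''=\mathbb E\chi'''+\frac{3\,\mathrm{Cov}(\chi',\chi'')}{t_I}+\frac{\mathbb E(\chi'-\mathbb E\chi')^3}{t_I^2}.$$
When these recursions are unrolled, each of at most $n$ decision points contributes with a weight in $[0,1]$. Also $t_I\ge\tau/n$. The first, second, and third derivatives are therefore bounded in absolute value by $\sqrt n$, $n^3/\tau$, and $5n^6/\tau^2$. Consequently $\mathrm{tr}\,\Lambda\le n^4/\tau$ and
$$f(\zeta+\omega)\le f(\zeta)+\langle\nabla f(\zeta),\omega\rangle+\tfrac12\langle\omega,\Lambda\omega\rangle+\frac{n^6|\omega|^3}{\tau^2}.\tag{5}$$

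**Step 2: an entropy term.** For $\zeta\in Z$, let
$$g(\zeta)=\min_{\theta\in T}\Big[\ln\sum_he^{\langle\theta,a_h-\zeta\rangle}+\frac{|\theta|^2}{n^4}\Big].$$
The logarithm is nonnegative because $\zeta\in Z$. Comparing with $\theta=0$ gives $0\le g\le\ln W$, and the minimizer satisfies $|\theta|\le n^2\sqrt{\ln W}$. The same bound is a Lipschitz constant for $g$.

At the minimizer, define the distribution $\nu_h\propto e^{\langle\theta,a_h\rangle}$ and the operator
$$S=n^{-4}\,\mathrm{Id}+\sum_h\nu_ha_ha_h^\top .$$
Its eigenvalues lie in $[n^{-4},2n]$. Optimality gives $\sum_h\nu_ha_h-\zeta+2\theta/n^4=0$.

To bound $g(\zeta+\omega)$, use the point $\theta+\vartheta$ with $\vartheta=S^{-1}\omega/2$. If $|\omega|\le n^{-5}$, then $|\langle\vartheta,a_h\rangle|\le1$ for all $h$. The inequalities $e^s\le1+s+s^2$ for $|s|\le1$ and $\ln(1+s)\le s$ now give
$$g(\zeta+\omega)\le g(\zeta)-\langle\theta+\vartheta,\omega\rangle+\langle\vartheta,S\vartheta\rangle=g(\zeta)-\langle\theta,\omega\rangle-\tfrac14\langle\omega,S^{-1}\omega\rangle.\tag{6}$$

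**Step 3: counting directions.** Let $\ell=f+\eta g-3\alpha$ and $e_0=\nabla f(\zeta)-\eta\theta$. The claimed bounds on $\ell$, its Lipschitz constant, and $|e_0|$ follow from Steps 1 and 2.

By (4) and the bound on $\mathrm{tr}\,\Lambda$, the positive semidefinite operator $S^{1/2}\Lambda S^{1/2}$ has trace at most $2/\tau$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues, with orthonormal eigenvectors $o_i$. The number $d$ of eigenvalues above $\eta/4$ satisfies
$$d\le\frac8{\tau\eta}=\frac{8L\ln W}{\alpha^2}.$$
Put $e_i=S^{-1/2}o_i$, so that $|e_i|\le n^2$. Then
$$\tfrac12\langle\omega,\Lambda\omega\rangle-\tfrac\eta4\langle\omega,S^{-1}\omega\rangle=\sum_{i\ge1}\Big(\frac{\lambda_i}2-\frac\eta4\Big)\langle e_i,\omega\rangle^2\le\frac1\tau\max_{1\le i\le d}\langle e_i,\omega\rangle^2-\frac{\eta|\omega|^2}{16n}.$$
If $d=0$, we use a single zero vector in the maximum.

For $|\omega|\le\tau/n^2$, the first term on the right is at most $\max_{1\le i\le d}|\langle e_i,\omega\rangle|$. For $|\omega|\le\eta\tau^2/(32n^7)$, half of the second term absorbs the cubic term of (5). Adding (5) and $\eta$ times (6) proves (2) with a polynomial $M$. ∎

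## B Proof of Theorem 7

Let $\alpha=\epsilon/12$. Unless stated otherwise, strategies range over $X^\xi$ and $Y^\xi$, so all their entries lie in $[\mu,1]$.

**Step 1: the base strategies.** At each leaf, choose $\bar q_J\in Q_J$ with all entries at least $1/n_J$. For example, average $n_J$ pure strategies, one playing each sequence. Restrict player 2 to $(1-\alpha)Q_J+\alpha\bar q_J$, with handicap $\alpha$.

The resulting game is bilinear in $x$ and $(y,(y_Jq_J)_J)$, and both range over polytopes. A linear program gives a saddle point $(x^0;y^0,q^0)$, with value $v$. Define
$$B(x,y)=b(x,y)+\sum_Jy_J\langle r_J(x),u_{q_J^0}+\alpha\mathbf 1\rangle .$$
Since we only weakened player 2, we have
$$B(x,y^0)\le v\le B(x^0,y),\qquad v\ge\max_{X^\xi}F^\xi.\tag{7}$$

Apply Proposition 8 at each leaf with base strategy $q_J^0$. Take a common $M\ge2$ that also exceeds every $n_J$ and the number of leaves. Write
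$$z_J(x)=\sum_hr_J(x)_h\,a_h,\qquad\zeta_J(x)=z_J(x)/m_J(x)\in Z_J .$$
Because $y_J^0>0$, the strategy $q_J^0$ is a best response to $r_J(x^0)$ within its restricted set. Its regret is thus at most $\alpha$, so $\ell_J(\zeta_J(x^0))\le0$.

We fix the parameters
$$\rho=\frac{\alpha\mu}{3M^2},\qquad\beta=\frac{\alpha\mu}{4M^3},\qquad\sigma=\frac{\mu}{2M^2},\qquad\delta=\frac{\rho\mu\sigma\beta^2}{2M}.$$

**Step 2: the potential.** Let $\phi(t)=\max\{t,t/\mu\}$. This function is positively homogeneous, with slopes $1$ and $1/\mu$. Define
$$\pi_J(x)=m_J(x)\,\phi\big(\ell_J(\zeta_J(x))\big),\qquad\Phi(x)=\min_y\Big[B(x,y)-\rho\sum_Jy_J\pi_J(x)\Big].$$
We have $\pi_J\ge-3\alpha m_J$ and $\pi_J(x^0)\le0$. By (7), $\Phi(x^0)\ge v$, and $\Phi\le v+3\rho\alpha$ everywhere.

We claim that
$$\Phi(x)\ge v-\rho\alpha\quad\Longrightarrow\quad F(x)\ge\max_XF-\epsilon-2\xi.\tag{8}$$
Taking $y=y^0$ gives $\sum_Jy_J^0\pi_J(x)\le\alpha$. The negative terms sum to at least $-3\alpha$, and $y_J^0/\mu\ge1$. Hence, with all functions evaluated at $x$,
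$$\sum_Jm_J\max\{\ell_J,0\}\le4\alpha .$$
For every $y$, we also have $B(x,y)\ge\Phi(x)-3\rho\alpha\ge v-4\alpha$. Using $\mathrm{reg}_J\le\ell_J+3\alpha$, we obtain
$$F^\xi(x)=\min_y\Big[B(x,y)-\sum_Jy_Jm_J(\alpha+\mathrm{reg}_J)\Big]\ge v-12\alpha .$$
Finally, $F\le F^\xi\le F+\xi$, and concavity gives $\max_{X^\xi}F\ge\max_XF-\xi$. Together with (7), this proves (8).

**Step 3: the portfolio at a point.** Fix $x$. At leaf $J$, take the vectors $e_0,\dots,e_d$ given by Proposition 8 at $\zeta_J(x)$. For any $x'$, define
$$\omega_J(x')=z_J(x')-m_J(x')\zeta_J(x),$$
$$\psi_J(x')=\phi\Big(m_J(x')\,\ell_J(\zeta_J(x))+\langle e_0,\omega_J(x')\rangle+\max_{1\le i\le d}|\langle e_i,\omega_J(x')\rangle|\Big).$$
Then $\psi_J$ is the maximum of the $4d$ functions $\langle e,z_J(x')\rangle+s\,m_J(x')$, where
$$e=c\,(e_0\pm e_i),\qquad s=c\,\ell_J(\zeta_J(x))-\langle e,\zeta_J(x)\rangle,\qquad c\in\{1,1/\mu\}.$$
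For each such pair $(e,s)$, put into $P_J$ the vector
$$u_{q_J^0+\rho e}+(\alpha-\rho s)\mathbf 1 .$$

These vectors are legal. Indeed, $e\in T_J$ and $\rho|e|\le2\rho M/\mu\le\alpha/n_J$, while all entries of $q_J^0$ are at least $\alpha/n_J$. So $q_J^0+\rho e\in Q_J$. Moreover $|s|\le3M^2/\mu$, so the handicap lies in $[0,2\alpha]$.

The portfolio $P=P(x)$ has the claimed size. By the definition of $a_h$,
$$F_P^\xi(x')=\min_y\Big[B(x',y)-\rho\sum_Jy_J\psi_J(x')\Big].$$
This function is concave, and $F_P^\xi(x)=\Phi(x)$.

**Step 4: success or progress.** Suppose $\Phi(x)\ge v$, and let
$$O=\{x'\in X^\xi:F_P^\xi(x')\ge\Phi(x)-\delta\}.$$
This set contains every $\delta$-optimal strategy of the restricted game. By linear programming duality, it is a projection of a polyhedron of polynomial size. Maximizing and minimizing each coordinate of each $\omega_J$ over $O$ decides which of two cases holds.

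*Case 1: $\|\omega_J(x')\|_\infty\le\beta$ for all $J$ and all $x'\in O$.* The Lipschitz bounds give
$$\pi_J(x')\le\psi_J(x')+2M|\omega_J(x')|/\mu\le\psi_J(x')+2M^2\beta/\mu .$$
There are at most $M$ leaves, so
$$\Phi(x')\ge v-\delta-\rho\alpha/2\ge v-\rho\alpha .$$
By (8), $ex^{\xi,\delta}(P)\le\epsilon+2\xi$, and we stop.

*Case 2: $\|\omega_{J^*}(x')\|_\infty>\beta$ for some leaf $J^*$ and some $x'\in O$.* Let $x''=(1-\sigma)x+\sigma x'$. At every leaf, $\omega_J(x'')=\sigma\omega_J(x')$. Also $\mu\,m_J(x')\le m_J(x'')$, because $\mu x'\le x''$ entrywise. Hence
$$|\zeta_J(x'')-\zeta_J(x)|=\frac{\sigma|\omega_J(x')|}{m_J(x'')}\le\frac{2\sigma\sqrt{n_J}}{\mu}\le\frac1M .$$
We may therefore use (2). Multiply it by $m_J(x'')\le1$ and apply $\phi$, whose slopes are at least 1. This gives
$$\pi_J(x'')\le\psi_J(x'')-\sigma^2|\omega_J(x')|^2/M .$$
Since $y_{J^*}\ge\mu$ for every $y$, and $F_P^\xi$ is concave,
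$$\Phi(x'')\ge F_P^\xi(x'')+\frac{\rho\mu\sigma^2\beta^2}M\ge\Phi(x)-\sigma\delta+2\sigma\delta .$$
We replace $x$ by $x''$ and return to Step 3.

Starting from $x^0$, Case 2 occurs at most $3\rho\alpha/(\sigma\delta)$ times. This number and $1/\delta$ are polynomial in $|G|$, $1/\epsilon$, and $1/\mu$. ∎

## C Proofs of Propositions 10 and 11

*Proof of Proposition 10.* Put
$$k=K_{TR}(\epsilon),\qquad d=\lceil2k/\epsilon\rceil,\qquad A=4W,\qquad l=\lceil\ln A/\epsilon^2\rceil,\qquad N=dl .$$
Fix $r\in\Delta_W$ and write $\nu=\mathbb EV(\hat r_N)$. It suffices to show $V(r)\le\nu+4\epsilon$.

We build a random trunk. For each $(i,j)\in[d]\times[A]$, independently sample a list of $l$ states from $r$. Chance gives player 1 a uniform type $i$, player 1 picks $j$, and chance picks a uniform entry of list $(i,j)$. Player 2 observes nothing, so there is one leaf and $F(x)=V(r(x))$.

The range of each of the $A^d$ pure strategies is distributed as $\hat r_N$. By McDiarmid's inequality, some pure strategy has value above $\nu+\epsilon$ with probability at most
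$$A^de^{-2\epsilon^2N}\le A^{-d}\le1/8 .$$
The range of the uniform strategy is distributed as $\hat r_{AN}$. By Cauchy–Schwarz, its expected TV distance from $r$ is at most $\frac12\sqrt{W/(AN)}\le\epsilon/4$. By Markov's inequality, we can therefore fix the lists so that
$$F(x)\le\nu+\epsilon\ \text{ for all pure }x,\qquad\max F\ge V(r)-\epsilon .$$

Take a tremble with $\xi=\epsilon/4$ and a portfolio of size $k$ with $ex^{\xi,0}\le\epsilon$. Consider the strategies $x\in(\Delta_A)^d$ for which $x^\xi=(1-\xi)x+\xi\bar x$ is optimal in the restricted game. They form a polytope defined by nonnegativity, $d$ equations, and at most $k$ further inequalities. A vertex has at most $d+k$ nonzero entries, so at most $k$ types randomize.

For this vertex, the range of $x^\xi$ is within TV distance $k/d+\xi\le\epsilon$ of the range of a pure strategy. Thus
$$V(r)-2\epsilon\le\max F-\epsilon\le F(x^\xi)\le\nu+2\epsilon .\qquad∎$$

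*Proof of Proposition 11.* Put $N=N(\epsilon)$ and $R=\lceil\ln W/(2\epsilon^2)\rceil$. A *learner* is a map from $[W]^{RN}$ to $Q$. Its *excess* at $r$ is $\mathbb E\langle r,u_q\rangle-V(r)$, where $q$ is its output on $RN$ independent samples from $r$. If the excess is at most $2\epsilon$ for every $r$, the learner's outputs form a $2\epsilon$-dominating set of size at most $W^{RN}$.

Learners form a polytope, on which the excess is affine. By the minimax theorem and compactness, it suffices to achieve average excess at most $2\epsilon$ under each finitely supported prior on $r$.

Draw $r$ from the prior, and then draw $h_1,h_2,\dots$ independently from $r$. Let $r_t=\mathbb E[r\mid h_1,\dots,h_t]$, which is the conditional law of $h_{t+1}$. Put $H_t=\mathbb EH(r_t)\in[0,\ln W]$. Since $(r_t)$ is a martingale,
$$\mathbb E\,\mathrm{KL}(r_{t+i}\|r_t)=H_t-H_{t+i}.$$
In particular, $H_t$ is nonincreasing. Some $t\in\{0,N,\dots,(R-1)N\}$ satisfies $H_t-H_{t+N}\le\ln W/R\le2\epsilon^2$. By Pinsker's and Jensen's inequalities,
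$$\mathbb E\,\mathrm{TV}(r_{t+i},r_t)\le\epsilon\qquad(0\le i<N).$$

Using fresh randomness, successively couple each $h_{t+i+1}$ maximally with a state $h_i'$ whose conditional law given the past is $r_t$. Given $h_1,\dots,h_t$, the states $h_0',\dots,h_{N-1}'$ are independent samples from $r_t$. Let $\hat r'$ be their empirical distribution, and let $\hat r$ be that of $h_{t+1},\dots,h_{t+N}$. Then $\mathbb E\,\mathrm{TV}(\hat r,\hat r')\le\epsilon$, and
$$\mathbb EV(r_t)\le\mathbb EV(\hat r')+\epsilon\le\mathbb EV(\hat r)+2\epsilon\le\mathbb EV(r)+2\epsilon .$$
The first inequality is the definition of $N$, and the last is concavity conditional on $r$. The learner that best responds to $r_t$ has expected payoff $\mathbb EV(r_t)$, as required. ∎

## D Proof of Theorem 14

Write $\kappa$ for the channel. We use two standard facts (Gallager 1968, Chapters 4 and 5).

- Some output distribution $\nu$ satisfies $\mathrm{KL}(\kappa(\cdot|a)\|\nu)\le c$ for every input letter $a$.
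- For each $\gamma\in(0,c)$, there are codes of length $t$ with at least $e^{(c-\gamma)t}$ words and maximal error probability $o(1)$.

Since $\ln W=O(t)$, Theorems 4 and 12 reduce the claim to showing $N(\epsilon')=e^{(c+o(1))t}$ for every fixed $\epsilon'\in(0,1/4]$.

**Upper bound.** Let $p_r(o,b)$ be the joint law of the output word and the bit under the range $r$. Then $V(r)=\sum_o\min_bp_r(o,b)$, so
$$|V(r)-V(\hat r_N)|\le\|p_r-p_{\hat r_N}\|_1 .$$
By Chebyshev's inequality, uniformly over input words $a$, the output satisfies $\kappa^t(o|a)\le e^{(c+\gamma)t}\nu^t(o)$ with probability $1-o(1)$. Delete the other entries of $\kappa^t$, which changes the norm by $o(1)$.

The variance of the truncated $p_{\hat r_N}(o,b)$ is at most $e^{(c+\gamma)t}\nu^t(o)p_r(o,b)/N$. By Cauchy–Schwarz,
$$\mathbb E\|p_r-p_{\hat r_N}\|_1\le\sqrt{2e^{(c+\gamma)t}/N}+o(1),$$
uniformly in $r$. Thus $N=\lceil e^{(c+2\gamma)t}\rceil$ suffices for large $t$.

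**Lower bound.** Take a code with $m\ge e^{(c-\gamma)t}$ words. Let $r$ consist of a uniform codeword and an independent fair bit, so that $V(r)=1/2$.

Suppose $N\le m/10$. Against $\hat r_N$, player 2 decodes the word and guesses a bit that accompanies it in the sample. This fails only if decoding fails or the word was sampled more than once. Hence
$$\mathbb EV(\hat r_N)\le N/m+o(1)<1/4$$
for large $t$. Therefore $N(\epsilon')>m/10$. Letting $\gamma\to0$ completes the proof. ∎
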